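# A Minimum-Cost Flow Method for Ramp Metering With Spillback

Claude

*Autonomous unpublished manuscript*

***Abstract*— Optimal ramp metering is usually computed by general linear or nonlinear programming, because the constraints describing spillback do not fit the usual time-expanded network. This paper shows that they fit a different network exactly. Its nodes are the regions into which the kinematic waves cut the time-space plane. We consider a freeway with concave piecewise linear fundamental diagrams, wave travel times that are whole numbers of time steps, and data that are constant on each step. Ramp queues and metering rates are bounded, bottlenecks may vary in time, and off-ramps have constant split ratios or prescribed flows. If the mainline can be gated at junctions, minimizing the sampled total delay over all continuous-time controls is a minimum-cost flow problem. It is solvable in time almost linear in the size of the wave grid, exactly for polynomially bounded integer data after scaling, and to high accuracy otherwise. The resulting plan is also globally optimal with ramp meters alone, without flow holding-back, provided that its simulated mainline flows are nonnegative. This always holds when no off-ramp flow is prescribed and the on-ramps alone cannot overload the freeway. For the gated problem with zero split ratios, integer data admit an optimal plan in whole vehicles, and one control minimizes the number of vehicles in the system at all times simultaneously.**

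***Index Terms*— Ramp metering, kinematic wave model, spillback, minimum-cost flow, flow holding-back.**

## I. Introduction

RAMP metering stores vehicles on the on-ramps so that mainline queues do not obstruct other traffic. A good plan must anticipate where these queues will spread, while respecting the storage and the release rate of every ramp. Local regulators such as ALINEA [2] do not look ahead. Predictive controllers do, at the price of solving a large optimal control problem repeatedly.

Many such controllers use the Cell Transmission Model (CTM) [3], which discretizes the kinematic wave model [4], [5]. Gu *et al.* [1] sought a method that is fast enough for large freeways and does not hold vehicles back on the mainline. They smoothed the 'min' operators of the CTM, studied the convergence of global minimizers as the smoothing vanishes, and applied a gradient-based solver. They gave no bound on the work needed to find a global minimizer, and left large-scale applications for future study.

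Earlier methods with a guarantee of global optimality fall into three groups.

The first group uses linear or convex programming. The CTM relaxation of [6] is exact for ramp metering under conditions that keep congestion from obstructing the on-ramps [7], [8], and for networks with sufficient mainline control [8], [9]. The cumulative-count form of the kinematic wave model [10]–[12] leads to similar programs [13], [14].

The second group uses greedy rules. These are optimal under additional conditions, but can fail when the bounds on the metering rates are active [15].

The third group uses network flows, mainly for single-destination traffic assignment. A flow substructure is exploited by decomposition in [16], and a graph formulation of cell-based assignment is proposed in [17]. In [18], backward waves are shown not to affect the optimal arrival pattern when the cell properties are time-invariant, so that they can be omitted. They cannot be omitted in ramp metering, where a principal aim is to keep queues away from off-ramps.

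In this paper, the backward waves are retained and represented exactly by arc capacities. We assume concave piecewise linear diagrams, integer wave travel times and stepwise constant data. The contributions are as follows:

(i) The inflows and outflows that a road can realize are exactly the boundary flows of an explicit planar network (Theorem 1).

(ii) Ramp metering with mainline gates at the junctions is a minimum-cost flow problem, and almost-linear-time algorithms apply to it (Theorem 2). The same reduction holds for single-destination assignment with controlled junctions (Corollary 1).

(iii) The gates can be removed without loss if the optimal plan produces nonnegative mainline flows. An explicit inequality guarantees this when off-ramps are described by split ratios (Theorem 3).

(iv) With gates, optimal plans are stable under changes of demand. With zero split ratios, they can also be chosen integral for integer data, or optimal at all times simultaneously (Theorem 4).

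To our knowledge, no exact network representation of spillback with general wave speeds was previously known. The construction combines the passing-rate bounds of variational theory [11] with the classical duality between potentials and flows in the plane [19], [20]. The flow algorithms are those of [21]–[23], and the comparison argument in (iii) follows the idea of [8].

Section II formulates the problems. Section III constructs the network. Section IV studies the optimal plans and states the algorithm. Section V gives examples, and Section VI concludes. Two auxiliary lemmas are proved in the Appendix.

## II. Optimization Problem

The freeway has links $1,\dots,I$ and junctions $0,\dots,I$. Link $i$ runs from junction $i-1$ to junction $i$. Time is continuous and is measured in steps, with an integer horizon $T$. All cumulative counts are Lipschitz and vanish for $t\le0$. Table I lists the notation.

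**TABLE I. Variables and Parameters**

| Symbol | Meaning |
|---|---|
| $L_i,\ Q_i$ | length and fundamental diagram of link $i$ |
| $C_i,\ \rho_{max,i}$ | capacity and jam density |
| $a_i,\ b_i$ | travel times of the fastest forward and backward waves |
| $A,\ D_i$ | given cumulative arrivals at the entrance and at on-ramp $i$ |
| $\beta_i,\ S_i$ | split ratio and prescribed cumulative flow of off-ramp $i$ |
| $B_i(t)$ | bottleneck capacity just after junction $i$ |
| $X_i,\ Y_i$ | cumulative inflow and outflow of link $i$ |
| $M_i,\ R_i$ | cumulative through flow and ramp release at junction $i$ |
| $q_i=D_i-R_i$ | queue at on-ramp $i$ |

### A. Kinematic Wave Model

Consider one link and omit its index. The diagram $Q$ is concave and Lipschitz on $[0,\rho_{max}]$, vanishes at both ends, and has maximum $C>0$. The step is chosen so that $a=L/Q'(0)\ge1$ and $b=L/|Q'(\rho_{max})|\ge1$. Define

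$$\sigma(\tau,\xi)=\max\{f\tau-\rho\xi:\ 0\le\rho\le\rho_{max},\ 0\le f\le Q(\rho)\}. \tag{1}$$

For $\tau>0$, this is the largest number of vehicles that can pass an observer who travels a distance $\xi$ in time $\tau$. The function $\sigma$ is nonnegative, subadditive, and nondecreasing in $\tau$. Moreover,

$$\begin{aligned}&\sigma(\tau,0)=C\max\{\tau,0\},&&\sigma(\tau,-L)>C\tau,\\ &\sigma(\tau,L)=0\ \text{ for }\tau\le a,&&\sigma(\tau,-L)=\rho_{max}L\ \text{ for }\tau\le b.\end{aligned} \tag{2}$$

Write $N(t,0)=X(t)$ and $N(t,L)=Y(t)$. We call $(X,Y)$ *compatible* if

$$N(P')-N(P)\le\sigma(P'-P),\qquad \forall P,P'\in(-\infty,T]\times\{0,L\}. \tag{3}$$

For points at the same end, (3) says that $0\le\dot X,\dot Y\le C$. For points at opposite ends, it expresses forward propagation and spillback. These are the standard conditions under which the kinematic wave solution on an initially empty link attains the counts $X$ and $Y$ [11], [12]. We take them as the link model.

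### B. Ramp Metering Problems

Let $0\le\beta_i<1$, with $\beta_0=0$ and $S_0=0$. The given counts $A,D_i,S_i$ are nondecreasing, and $0\le B_i\le C_{i+1}$ for $i<I$. The constraints are

$$(1-\beta_i)Y_i=M_i+S_i\ \ (i\ge1),\qquad X_{i+1}=M_i+R_i, \tag{4}$$

$$0\le r_{min,i}(t)\le\dot R_i\le r_{max,i}(t),\qquad 0\le q_i\le q_{max,i}, \tag{5}$$

$$\dot M_i\ge0,\qquad \dot X_{i+1}\le B_i(t),\qquad M_0\le A. \tag{6}$$

Here $X_{I+1}$ counts the vehicles leaving the downstream end. The case $\beta=0$ gives prescribed off-ramp flows, as in [1]. The case $S=0$ gives split ratios, as in [7]. A vector $R$ satisfying (5) is called a *plan*.

By (4), the number of vehicles in the system is

$$\begin{aligned}Z&=A-M_0+\sum_i q_i+\sum_{i=1}^I(X_i-Y_i)\\&=A+\sum_i(D_i-S_i)-\sum_{i=1}^I\beta_iY_i-X_{I+1}.\end{aligned} \tag{7}$$

As in [1], the total delay is the time spent, accumulated at the sampling instants, less the free-flow travel time:

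$$J=\sum_{n=1}^T Z(n)-\sum_{i=1}^I a_iY_i(T). \tag{8}$$

For a fixed plan, $J$ is nonincreasing in every $M_i$.

**Problem GRM (gated ramp metering).** Minimize $J$ over $(M,R)$ subject to (3) on every link and (4)–(6).

This problem allows mainline traffic to be held at junctions. To describe a freeway with ramp meters only, define

$$\begin{aligned}U_i^-(t)&=(1-\beta_i)\min_{\tau\ge1}\{X_i(t-\tau)+\sigma_i(\tau,L_i)\}-S_i(t),\\ U_i^+(t)&=\min_{\tau\ge1}\{Y_{i+1}(t-\tau)+\sigma_{i+1}(\tau,-L_{i+1})\}-R_i(t),\\ \mu_i&=\min\{(1-\beta_i)C_i-\dot S_i,\ B_i-\dot R_i\},\end{aligned} \tag{9}$$

with $U_0^-=A$ and $U_I^+=C_0=\infty$. The *trajectory* of a plan is the solution of (4) and

$$M_i\le\min\{U_i^-,U_i^+\},\qquad \dot M_i\le\mu_i, \tag{10}$$

for which $\dot M_i=\mu_i$ almost everywhere on the set where the first inequality is strict. Thus traffic passes at capacity unless vehicles or space are lacking, and there is no holding-back. This is the link-based kinematic wave model (cf. [24]) with priority for the ramps. The trajectory exists and is unique by Lemma 1 (see Appendix).

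A plan is *admissible* if every $M_i$ in its trajectory is nondecreasing. This means that the ramp vehicles can be accommodated and the prescribed exits can be supplied. It plays the role of the density bounds in [1].

**Problem RM (ramp metering).** Minimize $J$ over the trajectories of admissible plans.

A start in traffic can be modeled by a warm-up period with $r_{min,i}=r_{max,i}$.

*Assumption 1:* Each $Q_i$ is piecewise linear, and $L_i/|u|$ is an integer for each of its nonzero slopes $u$. The functions $\dot A,\dot D_i,\dot S_i,B_i,r_{min,i},r_{max,i}$ are constant on each step.

Let $\omega_i$ be the largest of these integers for link $i$, and put

$$m=T\sum_{i=1}^I\omega_i .$$

In size and time bounds, the number of pieces of a diagram is regarded as fixed. For triangular or trapezoidal diagrams with a bounded ratio of wave speeds, $m$ is proportional to the number of cell-step pairs of a CTM with the same time step.

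Finally, let $\theta_i=\prod_{j<i}(1-\beta_j)$. Divide all counts, flows and densities of link $i$ by $\theta_i$, and those of junction $i$ by $\theta_{i+1}$. In these *scaled units*, the wave speeds are unchanged and the constraints take the form they have for $\beta=0$. The factors $\theta_i$ remain as weights in $J$.

We call the data *integral* if, in scaled units, the queue limits and the rates in Assumption 1 are integers, and so are $f$ and $\rho L_i$ for every vertex $(\rho,f)$ of $Q_i$.

### C. Existing Network Formulation

For $a=b=1$ and a triangular diagram, a link is a single CTM cell. If it contains $z$ vehicles, its inflow $x$ and outflow $y$ in the next step satisfy

$$0\le y\le\min\{z,C\},\qquad 0\le x\le\min\{C,\rho_{max}L-z\}. \tag{11}$$

The usual time-expanded network has arcs carrying $x$, $y$ and $z-y$. The last inequality bounds the sum of these three flows, so it is a side constraint. Replacing it by a bound on the occupancy $z+x-y$ changes the model. A full link could then admit traffic as soon as it began to discharge, instead of $b$ steps later.

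## III. Network Model

Assumption 1 is in force throughout this section, and scaled units are used. Arcs have lower and upper bounds, and a lower bound may be negative.

### A. Link Network

Let $(\rho^0,f^0),\dots,(\rho^p,f^p)$ be the vertices of $Q$ in order of increasing density. Let $u^1>\dots>u^p$ be its slopes, and put $u^0=\infty$ and $u^{p+1}=-\infty$. Denote by $\mathcal B$ the set of points $(n,0)$ and $(n,L)$ with integer $n\le T$.

We first define the arc bounds. Let $[\cdot]$ be the floor function if the data are integral, and the identity otherwise. Set $\Lambda^0=0$ and

$$\begin{aligned}\Lambda^j(t,x)&=\sum_{k=1}^j\big[(\rho^k-\rho^{k-1})(u^kt-x)\big],\\ c(P,P')&=\max_{0\le j\le p}\{\Lambda^j(P')-\Lambda^j(P)\}.\end{aligned} \tag{12}$$

Then $c\ge0$, $c(P,P)=0$, and $c$ satisfies the triangle inequality. On $\mathcal B$ the floors have no effect, so $\Lambda^j=f^jt-\rho^jx$ there. Hence

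$$c(P,P')=\sigma(P'-P),\qquad \forall P,P'\in\mathcal B. \tag{13}$$

Suppose that $P'$ is reached from $P$ by moving forward in time at a speed $u\in[u^{j+1},u^j]$. The $k$th summand in (12) is then nondecreasing for $k\le j$ and nonincreasing for $k>j$. Therefore

$$c(P,P')=\Lambda^j(P')-\Lambda^j(P). \tag{14}$$

Now draw the rectangle $[0,T]\times[0,L]$, with time on the horizontal axis. For every nonzero slope $u^k$ and every integer $n$, draw the part of the line $x=u^k(t-n)$ that lies in the rectangle. By Assumption 1, each family of lines meets the sides $x=0$ and $x=L$ precisely at the integer times. The lines and the four sides form a plane graph $\Gamma$, with a vertex at every intersection.

The *link network* has one node for each bounded face of $\Gamma$. Direct the edges of $\Gamma$ forward in time, and direct those on the side $t=T$ toward $x=0$. For each edge $e=(P,P')$ not on the side $t=0$, introduce an arc that crosses $e$ from its right to its left, with bounds

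$$-c(P',P)\le\varphi_e\le c(P,P'). \tag{15}$$

The arcs across $x=0$ are *entry arcs*, and those across $x=L$ are *exit arcs*. There is one of each per step. The arcs across $t=T$ are *terminal arcs*. A flow is feasible if it satisfies (15) and is conserved at every bounded face.

*Theorem 1: Let Assumption 1 hold. For sequences $X(n),Y(n)$, $n\le T$, that vanish for $n\le0$, the following are equivalent:*

*(a) They are the values at integer times of a compatible pair.*

*(b) They satisfy (3) for all $P,P'\in\mathcal B$.*

*(c) Their increments are the entry and exit flows of a feasible flow in the link network.*

*The network has $O(T\omega)$ arcs. Its bounds are integers if the data are integral.*

*Proof:* Clearly (a) implies (b). Conversely, interpolate the sequences linearly. For $\xi\in\{0,\pm L\}$, the breakpoints of $\sigma(\cdot,\xi)$ are among $0$ and the numbers $\pm L/u^k$ with $u^k\ne0$, so they are integers. For $x,x'\in\{0,L\}$, the function

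$$(s,t)\mapsto N(t,x')-N(s,x)-\sigma(t-s,x'-x)$$

is therefore affine on each triangle cut out by the lines on which $s$, $t$ or $t-s$ is an integer. By (b), it is nonpositive at the corners of these triangles. This proves (a).

Next assume (b). Extend $N$ to the rectangle by

$$N(P)=\inf_{P_0\in\mathcal B}\{N(P_0)+c(P_0,P)\}. \tag{16}$$

By (b) and (13), this agrees with the given values on $\mathcal B$. It is nonnegative, and it vanishes on $t=0$ because $c((0,0),(0,x))=0$. The triangle inequality gives $N(P')-N(P)\le c(P,P')$ for all $P,P'$. Thus $\varphi_e=N(P')-N(P)$ satisfies (15). The signed sum of these differences around a face is zero, which is conservation. This proves (c).

Now assume (c), and assign flow zero to the edges on $t=0$. The signed sum of the flows vanishes around every bounded face, and hence around every cycle of $\Gamma$. So there is a function $N$ on the vertices, zero on $t=0$, with $\varphi_e=N(P')-N(P)$. It equals $X$ on $x=0$ and $Y$ on $x=L$.

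By (13) and (15), the increments of $X$ and $Y$ lie in $[0,C]$. This gives (3) for points at the same end. Let $P=(s,x)$ and $P'=(t,x')$ be points of $\mathcal B$ at opposite ends. The case $t\le0$ is trivial, and the case $s<0$ follows from $s=0$. For $s\ge0$ and $t>0$, there are three cases.

1) Suppose that $t>s$ and $u=(x'-x)/(t-s)\in[u^p,u^1]$. Choose consecutive members $u'\le u\le u''$ of the set $\{u^1,\dots,u^p\}\cup\{0\}$. They lie in a common interval $[u^{j+1},u^j]$, and neither has the sign opposite to $u$. Hence $P$ can be joined to $P'$ within the rectangle by a segment of speed $u'$ followed by one of speed $u''$, either of which may have length zero.

Both segments lie in $\Gamma$. Indeed, a segment of nonzero speed contains $P$ or $P'$, and a segment of speed zero runs along a side. Summing (15) along this path and using (14), we obtain

$$N(P')-N(P)\le\Lambda^j(P')-\Lambda^j(P)\le\sigma(P'-P).$$

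2) Suppose that $x=0$ and $t-s<a$. If $t\ge a$, case 1) gives $Y(t)\le X(t-a)\le X(s)$. If $t<a$, the line of speed $u^1$ joins the side $t=0$ to $P'$. Its edges have upper bound zero, by (14) with $j=0$. Thus $Y(t)\le0\le X(s)$.

3) Suppose that $x=L$ and $t-s<b$. If $t\ge b$, case 1) gives

$$X(t)\le Y(t-b)+\rho_{max}L\le Y(s)+\rho_{max}L.$$

If $t<b$, then $X(t)\le Cb\le\rho_{max}L$.

In view of (2), these cases prove (b).

It remains to count the arcs. There are $O(T+\omega)$ lines. Two families with signed travel times $h\ne h'$ cross only where $(h-h')x/L$ is an integer. There are at most $2\omega+1$ such positions, each with at most $T+1$ crossings. Hence $\Gamma$ has $O(T\omega)$ edges. Integrality follows from (12). ∎

### B. Freeway Network

We join the link networks as follows. Introduce one sink. For each junction $i$ and step $n$, introduce a *diverge node*, a *merge node* and a *queue node*.

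- For $i\ge1$, the diverge node receives the $n$th exit arc of link $i$. It has demand $S_i(n)-S_i(n-1)$.
- For $i=0$, the diverge node has supply $A(n)-A(n-1)$. An arc with bounds $[0,\infty)$ carries the entrance queue to the diverge node of the next step.
- An arc with bounds $[0,\infty)$ carries the through flow from the diverge node to the merge node.
- The queue node has supply $D_i(n)-D_i(n-1)$. It has an arc with bounds $[r_{min,i},r_{max,i}]$ to the merge node, and an arc with bounds $[0,q_{max,i}]$ to the queue node of the next step.
- The merge node feeds the $n$th entry arc of link $i+1$, whose upper bound is lowered to $B_i$. For $i=I$, it feeds a *departure arc* to the sink, with bounds $[0,B_I]$.

All terminal arcs, and all queue arcs of step $T$, end at the sink. The sink absorbs the net supply. By the first line of (7), $J$ is a linear function of the arc flows, with coefficients that do not depend on the supplies.

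We use two known results on minimum-cost flow with $O(m)$ arcs. It can be solved with $O(m^2\log^2m)$ arithmetic operations [21]. If the supplies, bounds and costs are integers of magnitude at most $W\ge2$, it can be solved deterministically in time $m^{1+o(1)}\log^2W$ [22], [23].

*Theorem 2: Under Assumption 1, Problem GRM is equivalent to the minimum-cost flow problem on the freeway network, which has $O(m)$ arcs. If it is feasible, it has an optimal solution whose rates are constant on each step. Suppose further that the data are rational and are bounded by $W\ge2$ in scaled units. Then:*

*(a) An optimal solution can be found with $O(m^2\log^2m)$ arithmetic operations.*

*(b) If the data are integral and the $\theta_i$ have a common denominator at most $W$, an optimal solution can be found in time $m^{1+o(1)}\log^2W$.*

*(c) For $0<\delta<1$, counts that violate each constraint by at most $\delta$, and whose delay exceeds the optimum by at most $\delta$, can be found in time $m^{1+o(1)}\log^2(W/\delta)$, apart from reading and rounding the input.*

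*Proof:* Take a feasible solution of Problem GRM. Its increments over each step and its sampled queues satisfy the bounds and balances at the junctions. By Theorem 1, they extend to a feasible flow in each link network.

Conversely, take a feasible flow and interpolate its cumulative counts linearly. The proof of Theorem 1 gives (3). Constraints (4)–(6) hold between the sampling instants because the data are constant on each step. Both passages preserve $J$, which depends only on sampled values. The feasible flows form a bounded polyhedron, so the minimum is attained.

The network can be built with $O(m\log m)$ operations by sorting the crossings along each line. Part (a) now follows from [21]. In (b), multiply the costs by the common denominator and replace infinite bounds by the total supply. All numbers are then integers of magnitude polynomial in $mW$, so [23] applies.

For (c), replace each supply or demand by an arc from or to the sink with equal lower and upper bounds. Round all bounds outward, and all costs, to multiples of a small number $\eta$. Solve the rounded problem by [23]. Its feasible set contains the original one, and its solution violates each original arc bound by at most $\eta$.

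Each sampled constraint was derived above by adding $O(m)$ arc bounds, so it is violated by $O(m\eta)$. Interpolation preserves this estimate. The excess in $J$ is at most $\eta$ times a polynomial in $mW$. It therefore suffices to take $1/\eta$ polynomial in $mW/\delta$. ∎

The link construction does not depend on how the links are connected.

*Corollary 1: Consider any directed road network with one destination, freely chosen routes and controlled junction flows. Let the links, origin queues and bottlenecks be as above and satisfy Assumption 1. Then minimizing any linear function of the sampled counts is a minimum-cost flow problem with $O(T\sum_i\omega_i)$ arcs.*

*Proof:* Use one node for each junction and step, and attach the corresponding entry, exit and origin arcs to it. The first two paragraphs of the preceding proof apply unchanged. ∎

## IV. Optimal Plans

### A. Removal of Flow Holding-Back

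Let $\bar r_j=\max_t r_{max,j}(t)$. In the original units, consider the condition

$$S=0,\qquad \sum_{j\le i}\frac{\theta_{i+1}}{\theta_{j+1}}\,\bar r_j\le B_i(t),\quad\forall i,t. \tag{17}$$

It says that the on-ramps alone cannot overload a bottleneck. It does not restrict the mainline demand, so queues may spill back through any number of junctions.

*Theorem 3: Let Assumption 1 hold, and let $(\tilde M,R)$ be optimal for Problem GRM. Its delay is a lower bound for Problem RM. If $R$ is admissible, then $R$ attains this bound and is globally optimal for Problem RM. Under (17), $R$ is always admissible.*

*Proof:* The trajectory of an admissible plan satisfies (4)–(6) and $0\le\dot X_i,\dot Y_i\le C_i$. By (10), it satisfies (3) for points at opposite ends whose time difference is at least one. Smaller differences follow from the monotonicity of the counts, since $\sigma(\tau,\pm L)$ is constant for $\tau\le1$. The trajectory is therefore feasible for Problem GRM, which proves the lower bound.

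The pair $(\tilde M,R)$ satisfies the inequalities (10). By Lemma 1 (see Appendix), the trajectory $M$ of $R$ satisfies $M\ge\tilde M$. Hence $J(M,R)\le J(\tilde M,R)$, which proves the second assertion. The last assertion is Lemma 2 (see Appendix). ∎

Convex costs of the sampled ramp queues and of the releases per step may be added to $J$. The network problem then has convex arc costs. The proof of Theorem 3 is unchanged, because these costs depend only on $R$.

Curved diagrams and noninteger travel times can be treated with an explicit error.

*Corollary 2: Let the $Q_i$ be general diagrams as in Section II-A, and let (17) hold. Let $\tilde Q_i$ be diagrams with the same capacities and jam densities, such that Assumption 1 holds and $0\le\tilde Q_i-Q_i\le\eta$ in scaled units. Keep the coefficients $a_i$ in (8). Then a plan that is optimal for $\tilde Q$ is within $\eta T(T+\sum_ia_i)$ of optimal for Problem RM with $Q$.*

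*Proof:* By Lemma 2, every plan is admissible in both models. Fix a plan, with trajectories $M$ and $\tilde M$ in scaled units. For $\tau\ge0$ we have $\sigma\le\tilde\sigma\le\sigma+\eta\tau$. Lemma 1 thus gives $M\le\tilde M$.

The functions $\tilde M_i-\eta\max\{t,0\}$ satisfy (10) for $Q$. For lags $\tau\le t$ in (9), this follows from $\tilde\sigma\le\sigma+\eta\tau$. Larger lags reduce to $\tau=t$ if $t\ge1$. If $t<1$, they reduce to $\tau=1$, where $\sigma(1,\pm L)=\tilde\sigma(1,\pm L)$. Lemma 1 now gives $\tilde M_i-\eta t\le M_i$.

Since $\sum_i\beta_i\theta_i+\theta_{I+1}=1$, (7) and (8) yield

$$0\le J-\tilde J\le\eta T\Big(T+\sum_ia_i\Big)$$

for every plan. The result follows. ∎

One may take $\tilde Q$ to be the minimum of $C$ and supporting lines of $Q$ with slopes $\pm L/h$, for integers $h$ that include $\lfloor a\rfloor$ and $\lfloor b\rfloor$.

### B. Structure of the Optimum

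Theorem 2 makes classical arguments on network flows [25]–[27] applicable in the presence of spillback. Let $d$ be the vector of arrivals per step at the entrance and the on-ramps. Let $J^*(d)$ be the optimal value of Problem GRM.

*Theorem 4: Let Assumption 1 hold, and let Problem GRM be feasible for $d$.*

*(a) If $\beta=0$ and the data are integral, some optimal solution releases a whole number of vehicles from every ramp in every step.*

*(b) If $\beta=0$, one feasible solution minimizes $Z(t)$ for all $t\in[0,T]$ simultaneously.*

*(c) Let the problem also be feasible for $\hat d$. For every optimal solution for $d$, there is one for $\hat d$ whose sampled queues and junction flows per step each differ by at most $\|\hat d-d\|_1$, in scaled units.*

*(d) If $d',d''\ge0$ and the problem is feasible for $d+d'+d''$, then*

$$J^*(d+d'+d'')-J^*(d+d'')\ge J^*(d+d')-J^*(d).$$

*Proof:* Part (a) is the integrality theorem for minimum-cost flows [25].

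For the other parts we use flow decomposition [25]. The difference of two flows is a sum of flows on simple paths and cycles, each agreeing in sign with that difference on every arc. The paths account for the difference in supplies. Adding any portion of these terms to the first flow respects all arc bounds.

(b) By (7), minimizing $Z(n)$ means maximizing $X_{I+1}(n)$. Take a flow $\varphi$ that maximizes $\sum_nX_{I+1}(n)$. Suppose that another feasible flow has a larger value of $X_{I+1}(n)$ for some $n$. Then some cycle in their difference increases $X_{I+1}(n)$.

This cycle passes through the sink once. It must therefore increase a departure arc of a step at most $n$, and decrease either a departure arc of a step after $n$ or an arc carrying vehicles that remain at time $T$. Adding it to $\varphi$ increases $\sum_nX_{I+1}(n)$, a contradiction. Thus $\varphi$ is optimal at every integer time.

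Apply this result with steps of length $2^{-k}$. Assumption 1 continues to hold, and the continuous-time feasible set is unchanged. That set is compact under uniform convergence. Any limit of the resulting solutions is optimal at all dyadic times, and hence at all times.

(c) Let $\varphi$ and $\hat\varphi$ be optimal for $d$ and $\hat d$. Write $\hat\varphi-\varphi=\pi+\kappa$, where $\pi$ collects the paths and $\kappa$ the cycles. Since $\varphi+\kappa$ is feasible for $d$, the cost of $\kappa$ is nonnegative. Hence $\varphi+\pi=\hat\varphi-\kappa$ is optimal for $\hat d$. The paths have total value at most $\|\hat d-d\|_1$.

(d) Let $\varphi$ and $\hat\varphi$ be optimal for $d$ and $d+d'+d''$. All paths in their difference end at the sink. Select portions of them that carry the supplies $d'$, and call their sum $\pi$. Then $\varphi+\pi$ is feasible for $d+d'$, and $\hat\varphi-\pi$ is feasible for $d+d''$. Their costs add up to $J^*(d)+J^*(d+d'+d'')$. ∎

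The solution in (b) minimizes every cost that is nondecreasing in $Z$, whether or not the cost is convex. The bound in (c) is independent of the horizon and, in scaled units, of the length of the freeway. Part (d) says that additional demand never lowers the marginal delay of demand at any other place or time.

### C. Algorithm

**Algorithm 1: Ramp Metering by Minimum-Cost Flow**

1. Convert the data to scaled units.
2. Build each link network with the bounds (15).
3. Add the junction nodes, the queue arcs and the sink.
4. Compute a minimum-cost flow. If no feasible flow exists, both problems are infeasible.
5. Read $R$ from the ramp arcs, interpolate it linearly, and restore the original units.
6. If (17) holds, or the trajectory of $R$ has nonnegative through flows, return $R$ as a global optimum of Problem RM. Otherwise return the optimum of Problem GRM, whose delay is a lower bound for Problem RM.

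The time bounds of Theorem 2 cover Steps 1–5. Under (17), Step 6 needs no simulation.

## V. Examples

### A. Example 1

Consider the cell of Section II-C, for which $\rho_{max}L=2C$. The waves are the diagonals of the time-space squares. The faces are entry triangles $E_n$, exit triangles $F_n$, and regions $H_n$ centered at the integer times. After redundant bounds are removed, step $n$ has four internal arcs:

| Arc | Bounds |
|---|---|
| $H_{n-1}\to E_n$ | $[0,\infty)$ |
| $H_{n-1}\to F_n$ | $[0,C]$ |
| $E_n\to H_n$ | $[0,C]$ |
| $F_n\to H_n$ | $[0,\infty)$ |

The inflow $x\ge0$ enters $E_n$, and the outflow $y\ge0$ leaves $F_n$. Suppose that $g$ of the $z$ vehicles at $H_{n-1}$ are sent to $F_n$. The bounds become

$$\max\{y,\ z+x-C\}\le g\le\min\{z,\ C\}.$$

Such a $g$ exists exactly when (11) holds. The side constraint has thus been replaced by two arc capacities.

### B. Example 2

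The three-lane cells of the Kwinana Freeway in [1] have length 500 m, wave speeds 27.7778 m/s and 9.8029 m/s, capacity 1.6667 veh/s and jam density 0.23 veh/m. With a step of 3 s, these values give, to within 0.02%,

$$a=6,\qquad b=17,\qquad C=5,\qquad \rho_{max}L=115.$$

With this rounding, such a cell satisfies Assumption 1, and its link network has integer bounds.

Our network represents the kinematic wave model of this road. It does not represent the numerical diffusion of a CTM whose waves cross only part of a cell in one step. For instance, if free-flow traffic crosses half a cell per step, the CTM optimum discharges a single vehicle in the fractions $1/2,1/4,\dots$. No network with integer bounds and supplies has such a unique optimum.

## VI. Conclusion

This paper represented kinematic wave spillback exactly by arc capacities, for concave piecewise linear diagrams with integer wave travel times. With stepwise constant data, gated ramp metering is consequently a minimum-cost flow problem, to which almost-linear-time algorithms apply. Its solution is globally optimal without gates or holding-back whenever the plan is admissible, and in particular under (17).

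When the plan is not admissible, the method gives only a lower bound for control by ramp meters alone. Capacity drop, time-varying split ratios and congested off-ramps are not covered. The running times are theoretical bounds, and the practical speed of flow solvers on these networks remains to be measured.

## Appendix

The two lemmas hold for the general diagrams of Section II-A and do not need Assumption 1. We use scaled units.

*Lemma 1: Every plan $R$ has a unique trajectory $M$. If Lipschitz functions $\tilde M_i$ vanish for $t\le0$ and satisfy (10), with the bounds computed from $(\tilde M,R)$, then $\tilde M\le M$.*

*Proof:* Suppose that the counts are known up to an integer time $n$. Since $\tau\ge1$ in (9), they determine the Lipschitz function $U_i=\min\{U_i^-,U_i^+\}$ up to time $n+1$. Also $U_i(0)\ge0$. The conditions on $M_i$ form a one-sided reflection problem, whose unique solution is

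$$M_i(t)=\min\Big\{\int_0^t\mu_i,\ \min_{0\le s\le t}\Big(U_i(s)+\int_s^t\mu_i\Big)\Big\}. \tag{18}$$

Induction on $n$ gives existence and uniqueness.

If $\tilde M\le M$ up to time $n$, then (4) and (9) give $\tilde U_i\le U_i$ up to time $n+1$. By (10), $\tilde M_i(t)$ is then at most every term in (18). A second induction completes the proof. ∎

*Lemma 2: Under (17), every plan is admissible.*

*Proof:* Put $G_i=\sum_{j<i}\bar r_j$. In scaled units, (17) gives $Y_i=M_i$ and $B_i\ge G_{i+1}$. Hence $C_i\ge G_i$ and $\mu_i\ge G_i$. For a Lipschitz function $g$, write

$$\partial g(t)=\liminf_{h\downarrow0}\frac{g(t)-g(t-h)}{h}.$$

We first show, by downward induction on $i$, that for every $t\in(0,T]$,

$$M_i(t)<U_i^-(t)\quad\Longrightarrow\quad\partial M_i(t)\ge G_i. \tag{19}$$

If also $M_i(t)<U_i^+(t)$, then $\dot M_i=\mu_i$ almost everywhere near $t$, and (19) follows. This settles the case $i=I$.

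Otherwise, omitting the index of link $i+1$, there is $t'\le t-1$ with

$$X(t)=Y(t')+\sigma(t-t',-L). \tag{20}$$

We have $t'>0$, since otherwise (2) would give $X(t)>Ct$, whereas $\dot X\le B_i\le C$. There are two cases.

1) Suppose that $M_{i+1}(t')<U_{i+1}^-(t')$. By (10),

$$X(t-h)\le Y(t'-h)+\sigma(t-t',-L)$$

for small $h>0$. Subtracting this from (20) and using the induction hypothesis, we obtain $\partial X(t)\ge\partial Y(t')\ge G_{i+1}$.

2) Suppose that $M_{i+1}(t')=U_{i+1}^-(t')$. Then $Y(t')=X(t'')+\sigma(t'-t'',L)$ for some $t''<t'$. By (20) and subadditivity, $X(t)-X(t'')\ge C(t-t'')$. Since $\dot X\le C$, the slope of $X$ equals $C$ on $[t'',t]$. Thus $\partial X(t)=C\ge G_{i+1}$.

In both cases, $\partial M_i(t)\ge G_{i+1}-\bar r_i=G_i$. This proves (19).

We now show, by upward induction on $i$, that $M_i$ is nondecreasing. The function $U_0^-=A$ is nondecreasing, and so is $U_i^-$ whenever $M_{i-1}$ is. If $M_i(t)=U_i^-(t)$, then

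$$M_i(t-h)\le U_i^-(t-h)\le M_i(t),$$

so $\partial M_i(t)\ge0$. At all other times, (19) gives the same inequality. Since $M_i$ is Lipschitz, it is nondecreasing. ∎
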